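# Indirect Gaussian Graph Learning: Global Accuracy and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when indirect Gaussian graph learning (iGGL) estimates its target accurately. The existing bound for its fixed points controls a Bregman divergence plus a trace term. We show that this term is never positive for convex losses and can cancel the divergence, and we then bound the divergence alone. For strongly convex losses, the iterates reach statistical precision geometrically fast from every starting point, provided that an explicit contraction factor is below one. This condition is sharp. With $n$ observations of $m$ variables, the usual penalty level works up to $m\asymp n\log m$, beyond which even the global minimizer can be inconsistent. A convex column constraint removes this barrier. Fixed-point bounds are also obtained for Huber's loss and the Bernoulli deviance.

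## 1 Introduction

Gaussian graph learning (GGL) estimates a sparse inverse covariance matrix by penalized likelihood. With $n$ observations, $m$ variables and $J^*$ nonzero entries, its benchmark squared error is $J^*(\log m)/n$ (Rothman et al., 2008). For non-Gaussian data, She, Tang and Zhang (2016) proposed iGGL, which couples user-specified marginal losses through an auxiliary $n\times m$ matrix and calls GGL repeatedly. Their main result (Theorem 4) bounds, at every fixed point, the sum of a Bregman divergence and a trace term. The trace term vanishes for the Gaussian loss, but for other losses it is left uncontrolled.

General theories for nonconvex estimation do not directly close this gap. Agarwal et al. (2012) and Loh and Wainwright (2015) analyze iterates and stationary points under restricted strong convexity and side constraints. She, Wang and Jin (2021) treat Bregman surrogate algorithms under regularity conditions on the loss. Balakrishnan et al. (2017) and Mei et al. (2018) transfer population curvature to the sample, an idea that we also use. For iGGL, the difficulty is to establish such curvature after $nm$ auxiliary variables have been optimized out. Joint optimization over incidental parameters is a classical source of inconsistency (Neyman and Scott, 1948), and here the curvature can indeed fail.

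We prove an oracle inequality that has no trace term and no compatibility condition, and that covers all iterates from all starting points. It requires
$$q=(1-\mu)\big(1+\sqrt{\phi\|W^*\|_2}\big)<1,$$
where $\mu$ is the least curvature of the loss, $\phi$ is the scale parameter of iGGL and $W^*$ is the target. In high dimensions it also requires a penalty level of order at least $\sqrt m/n$. Counterexamples show that neither requirement can be weakened. A second theorem covers losses that are convex but not strongly convex.

Section 2 recalls the algorithm and finds the sign of the trace term. Section 3 gives the error bounds, and Section 4 shows that their conditions are sharp. Section 5 concludes. Proofs are in the appendices.

We write $\|A\|_F$, $\|A\|_2$, $\|A\|_1$ and $\|A\|_{\max}$ for the Frobenius, spectral, elementwise $\ell_1$ and elementwise maximum norms, and $\|A\|_{\rm col}$ for the largest $\ell_1$-norm of a column. Let $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. For matrices with $n$ rows, $\langle A,B\rangle_n=\langle A,B\rangle/n$ and $\|A\|_n^2=\langle A,A\rangle_n$. The constants $C,c>0$ may change from line to line.

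## 2 Iterative GGL and the Trace Term

### 2.1 The iteration

Let $Y\in\mathbb R^{n\times m}$ be the data, $M$ a known mean term, and $\bar l$ the sum of the marginal losses. The iGGL criterion is
$$F(W,\mathbf C)=\phi^{-1}\bar l\big(M+\mathbf C(I-\phi W)^{1/2}\big)+\tfrac12\operatorname{Tr}(\mathbf CW\mathbf C^T)-\tfrac n2\log\det W+\tfrac{n\lambda}2\|W\|_1,$$
where $\mathbf C\in\mathbb R^{n\times m}$ and $W\in\mathcal S_\phi=\{W:0\prec W\preceq I/\phi\}$. We allow $W$ to be restricted to a convex, relatively closed set $\mathcal W\subset\mathcal S_\phi$ containing $W^*$. The original method has $\mathcal W=\mathcal S_\phi$.

Each step majorizes $\bar l$ by a quadratic and eliminates $\mathbf C$ through the identity
$$\min_{\mathbf C}\ \phi^{-1}\|X-\mathbf C(I-\phi W)^{1/2}\|_F^2+\operatorname{Tr}(\mathbf CW\mathbf C^T)=\operatorname{Tr}(XWX^T),\tag{1}$$
where the minimum is attained at $\mathbf C=X(I-\phi W)^{1/2}$ (She, Tang and Zhang, 2016, Theorem 1). With $\Phi(U)=U-\nabla\bar l(M+U)$, the algorithm reads
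$$\begin{aligned}W^{[t]}&=\operatorname*{argmin}_{W\in\mathcal W}\ \langle X^{[t]},X^{[t]}W\rangle_n-\log\det W+\lambda\|W\|_1,\\ X^{[t+1]}&=\Phi\big(X^{[t]}(I-\phi W^{[t]})\big).\end{aligned}\tag{2}$$
Here $X$ is the matrix $\Xi-M$ of the original paper. Fixed points are the constant sequences of (2).

We say that the loss has *curvature in* $[\mu,1]$, where $0\le\mu\le1$, if $\bar l-\mu\|\cdot\|_F^2/2$ and $\|\cdot\|_F^2/2-\bar l$ are both convex. This is assumed unless otherwise stated. Then $\Phi$ is the gradient of a convex function and is $(1-\mu)$-Lipschitz. By the contraction principle, for each $W\in\mathcal S_\phi$ the equation $X=\Phi(X(I-\phi W))$ has a unique solution $X(W)$. Define
$$S(W)=X(W)^TX(W)/n,\qquad X^*=X(W^*),\qquad E=W^{*-1}-S(W^*).$$
The matrix $E$ is the effective noise of She, Tang and Zhang, whose probabilistic result assumes $\mathbb EE=0$.

### 2.2 The sign of the trace term

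Write $\Delta=W-W^*$ and $b=\|W^*\|_2$, and let $J^*$ be the number of nonzero entries of $W^*$. Fix $R\le1/\phi$ such that $W\preceq RI$ on $\mathcal W$. We measure error by twice the symmetrized Bregman divergence of $-\log\det$:
$$\mathcal D(W)=\langle W^{*-1}-W^{-1},\Delta\rangle=\operatorname{Tr}(\Delta W^{-1}\Delta W^{*-1})\ge\frac{\|\Delta\|_F^2}{Rb}.\tag{3}$$
Let $T(W)=\langle S(W^*)-S(W),\Delta\rangle$. The existing theorem assumes a regularity condition with a constant $K$ and takes $\lambda$ to be a suitable multiple of a bound on $\|E\|_{\max}$. It states that each fixed point satisfies
$$\mathcal D(\hat W)/2-T(\hat W)\lesssim K^2\lambda^2J^*.\tag{4}$$

**Lemma 1.** *Let $N=X^*-X(W)$ and $G=X^*\Delta$. Then $\langle N,G\rangle_n\ge\langle N,NW\rangle_n$, and*
$$T(W)=2\langle N,G\rangle_n-\langle N,N\Delta\rangle_n\ \ge\ \langle N,N(W+W^*)\rangle_n.$$

So $T(\hat W)>0$ whenever $X(\hat W)\ne X^*$, and it cannot simply be dropped from (4).

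## 3 Statistical Analysis

For a symmetric index set $\mathcal J$, let $d_{\mathcal J}$ be the largest number of its elements in one row. For $0<\gamma\le1$, define the oracle error
$$\mathcal E_\gamma=\min_{\mathcal J}\big\{B_{\mathcal J}\lambda^2|\mathcal J|+\lambda\|W^*_{\mathcal J^c}\|_1\big\},\qquad B_{\mathcal J}=\begin{cases}b^2,&3\lambda b\,d_{\mathcal J}\le\gamma,\\ bR,&\text{otherwise.}\end{cases}$$
Exact sparsity is not assumed. Fix a confidence parameter $\nu\in[\log(2m),n]$ and a number $\omega\ge1$ such that $\|W\|_{\rm col}\le\omega R$ on $\mathcal W$. The choice $\omega=\sqrt m$ is always valid. Put
$$\delta=\sqrt{\nu/n}+\min\{\sqrt m,\ \omega\nu\}/n.$$

**Definition 3.1.** A random matrix $Z$ with $n$ rows is *$\sigma$-concentrated* if $\|\mathbb EZ\|_2\le\sigma\sqrt n$ and
$$\mathbb P(|f(Z)-\mathbb Ef(Z)|\ge t)\le2e^{-t^2/\sigma^2}$$
for all $t>0$ and all convex $f$ that are 1-Lipschitz in $\|\cdot\|_F$.

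### 3.1 Strongly convex losses

**Theorem 1.** *Suppose $q=(1-\mu)(1+\sqrt{\phi b})<1$. Fix $\bar q\in(q,1)$ and let $\gamma=(\bar q-q)^2/72$. There is a constant $C$, depending only on $\bar q-q$ and $1-\bar q$, such that*
$$\mathcal D(W^{[t]})\le C\Big\{\bar q^{\,2t}\,\phi^{-1}\|X^{[0]}-X^*\|_n^2+\mathcal E_\gamma\Big\}\quad\text{for all }X^{[0]}\text{ and all }t\ge0\tag{5}$$
*holds in each of the following cases:*

*(a) on the event $\{\|E\|_{\max}\le\lambda/2,\ b\|E\|_2\le2\gamma\}$;*

*(b) with probability at least $1-Ce^{-2\nu}$, if $\mathbb EE=0$, $X^*$ is $\sigma$-concentrated and $\lambda\ge C\sigma^2(1+\sigma^2b)\delta$.*

*In both cases, every fixed point satisfies $\mathcal D(\hat W)\le C\mathcal E_\gamma$.*

Case (a) is deterministic and is suited to $m\lesssim n$. Case (b) allows $m\gg n$, where $\|E\|_2$ is large.

**Corollary 1.** *In case (b), take $\nu=\log(2m)$ and the smallest permitted $\lambda$, and regard $\bar q-q$, $1-\bar q$ and $\sigma^2b$ as constants. Suppose $W^*$ has at most $d^*$ nonzero entries per row and $d^*\delta\le c$ for a small enough $c$. With probability at least $1-Cm^{-2}$, every fixed point satisfies*
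$$\mathcal D(\hat W)\le CJ^*\Big(\frac{\nu}{n}+\frac m{n^2}\Big)\qquad\text{if }\mathcal W=\mathcal S_\phi,$$
$$\mathcal D(\hat W)\le CJ^*\,\frac{\nu}{n}\qquad\text{if }\mathcal W=\big\{W\in\mathcal S_\phi:\|W\|_{\rm col}\le\phi^{-1}\sqrt{n/\nu}\big\}.\tag{6}$$
*Without the condition $d^*\delta\le c$, the same error bounds hold with $C$ replaced by $C/(\phi b)$.*

The constraint in (6) is convex and needs no tuning. It admits $W^*$ whenever $d^*\le n/\nu$, since $\|W^*\|_{\rm col}\le b\sqrt{d^*}$. The constants in the two displayed bounds stay bounded as $\phi\to0$. By contrast, the regularity condition behind (4) forces $K^2\ge2b/\phi$ already for $W^*=bI$ with $b<1/\phi$, as one sees by testing it at $W=I/\phi$.

The concentration assumption can be checked on the data. Suppose the loss is a sum over cells, and its derivative in $\theta$ is 1-Lipschitz in $y$. The equation defining $X^*$ then shows that $X^*$ is a $(1/\mu)$-Lipschitz function of $Y$. Moreover, $\mathbb EE=0$ implies $(\mathbb EX^*)^T\mathbb EX^*\preceq nW^{*-1}$. So if the rows of $Y$ are independent $s$-Lipschitz images of standard Gaussian vectors, one can take $\sigma^2=\max\{2s^2/\mu^2,\|W^{*-1}\|_2\}$.

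Every target arises in such a model. For a strongly convex loss $\rho(y-\theta)$, draw $X$ with i.i.d. $\mathcal N(0,W^{*-1})$ rows and set $Y=M+X(I-\phi W^*)+(\rho')^{-1}(\phi XW^*)$, with $(\rho')^{-1}$ applied entrywise. Then $X^*=X$.

### 3.2 General convex losses

When $\mu=0$, it suffices to control the trace term in expectation.

**Theorem 2.** *Suppose $rI\preceq W\preceq RI$ on $\mathcal W$, with $r>0$. Assume that for every $W\in\mathcal W$ the matrix $[X^*,X(W)]$ is $\sigma$-concentrated and*
$$\mathbb ET(W)\le(1-\kappa)\mathcal D(W),\tag{7}$$
*where $\kappa\in(0,1]$. There is $C=C(\kappa,R/r)$ such that, if $\lambda\ge C\sigma^2(1+\sigma^2b)\delta+2\|\mathbb EE\|_{\max}$, then with probability at least $1-Ce^{-2\nu}$ every fixed point satisfies*
$$\mathcal D(\hat W)\le32\,\mathcal E_{\kappa/4}/\kappa^2.$$

We verify these assumptions for two losses of the original paper. In both cases $M=0$ and the rows of $Y$ are i.i.d.

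**Corollary 2 (Huber's loss).** *Let each row be an odd $s$-Lipschitz function of a standard Gaussian vector, and let $W^*$ be its inverse covariance matrix. Use Huber's loss with threshold $h$, and suppose $rI\preceq W\preceq RI$ on $\mathcal W$. There are $\phi_0$ and $C$, depending only on $h,s,r,R$, such that the conclusion of Theorem 2 holds with $\kappa=1/2$ whenever*
$$\phi\le\phi_0,\qquad\lambda\ge C\big[\delta+\exp\{-h^2/(2sR\phi)^2\}\big].$$

Here the target is the true precision matrix of the non-Gaussian data, and $\mathbb EE=0$ is not assumed.

**Corollary 3 (Bernoulli deviance).** *Let $l(\theta,y)=4\log(1+e^{-y\theta})$. Let the rows follow a zero-field Ising model on $\{\pm1\}^m$ that has a Dobrushin interdependence matrix with row and column sums at most $\alpha<1$. For $0<r\le R\le\chi r$, take*
$$\mathcal W=\Big\{W=W^T:\ w_{jj}-\sum_{k\ne j}|w_{jk}|\ge r\ \text{ for all }j,\quad\|W\|_{\rm col}\le R\Big\},$$
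*and assume that $W^*\in\mathcal W$ satisfies $\mathbb EE=0$. If $\phi r\le c(\chi)$ and $\lambda\ge C(\alpha,\chi)\,b^{-1}\sqrt{\nu/n}$, the conclusion of Theorem 2 holds with $\kappa=1/2$.*

## 4 Sharpness of the Conditions

In this section $\mathcal W=\mathcal S_\phi$, $M=0$ and $W^*=bI$, so $J^*=m$. By (3), the regularity condition behind (4) holds with $K^2\asymp b/\phi$. The right-hand side of (4) is therefore of order $\lambda^2m$.

### 4.1 The curvature threshold

**Theorem 3.** *Let $l(\theta,y)=\mu(\theta-y)^2/2$ with $0<\mu<1$ and $q>1$. Put $a=\mu/\{\phi(1-\mu)\}$ and exclude the single value of $\mu$ for which $a=b$. Let $Y$ have i.i.d. $\mathcal N(0,s^2)$ entries, where $s^2=(a+b)^2/(a^2b)$. Then $\mathbb EE=0$. There is $c=c(\mu,\phi,b)>0$ such that, if $\|Y^TY/n-s^2I\|_{\max}\le\lambda\le c$, some fixed point $\hat W\prec I/\phi$ has $\mathcal D(\hat W)\ge cm$.*

This failure persists for fixed $m$ as $n\to\infty$ and $\lambda\to0$. Hence the threshold $q=1$ in Theorem 1 cannot be raised.

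### 4.2 The dimension threshold

**Theorem 4.** *Let $l(\theta,y)=\rho(y-\theta)$, where $\rho$ is even, vanishes exactly at $0$, has curvature in $[\mu,1]$, and satisfies $2\rho(t)/t^2\to\mu<1$ as $t\to\infty$. Let $Y$ have i.i.d. $\mathcal N(0,1)$ entries. For each sufficiently small $\phi$, there are $b\in[1/2,2]$ and $c>0$, not depending on $m$ or $n$, with the following properties. The target $W^*=bI$ has $\mathbb EE=0$. If $n\le cm$ and*
$$\|Y^TY/n-I\|_{\max}\le\lambda\le c\min\{1,\sqrt m/n\},$$
*then $F$ has a global minimizer, and every global minimizer is a fixed point with $\mathcal D(\hat W)\ge cm$.*

The theorem covers Huber's loss and its convex combinations with $t^2/2$, other than $t^2/2$ itself. For $\mu>0$ and small $\phi$, all assumptions of Theorem 1(b) hold except the one on $\lambda$. Thus the term $\sqrt m/n$ is necessary.

In particular, fix $\phi$ and let $\lambda$ be a large multiple of $\sqrt{(\log m)/n}\to0$. Then all fixed points are accurate for $m\lesssim n\log m$. For $m\gg n\log m$, the global minimizer has error at least $cm$, although the right-hand side of (4) is $o(m)$. The proof lowers the criterion by turning $n$ variables into spurious hubs that reproduce all the other columns. The constraint in (6) prevents this failure.

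Convexity cannot be dropped either. Take $m=1$, bounded data, small $\phi$, and Hampel's loss with rejection point $h$. Substitution in (2) shows that both $x_i=y_i$ and $x_i=y_i1\{|y_i|\le h\}$ give fixed points. These stay apart when a fixed fraction of the $|y_i|$ exceed $h$.

## 5 Conclusion

We bounded the estimation error of iGGL itself and found sharp conditions on curvature and dimension under which initialization is irrelevant. The results concern non-Gaussian losses; for the Gaussian loss, $T=0$ and (4) is already an error bound. For losses that are only convex, our bounds cover fixed points in a restricted parameter set, and their convergence rate remains open. So does the reparametrized Poisson loss. Redescending losses will need an analysis that depends on the starting point.

## Appendix A. Proof of Lemma 1 and Two Basic Inequalities

For any matrix $X$, with $N=X^*-X$ and $G=X^*\Delta$, direct expansion gives
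$$\langle S(W^*)-X^TX/n,\Delta\rangle=2\langle N,G\rangle_n-\langle N,N\Delta\rangle_n,\tag{8}$$
$$X^*(I-\phi W^*)-X(I-\phi W)=N+\phi(G-NW).\tag{9}$$
A 1-Lipschitz gradient of a convex function is cocoercive: $\|\Phi(U)-\Phi(U')\|_F^2\le\langle\Phi(U)-\Phi(U'),U-U'\rangle$. For $X=X(W)$, this and (9) give $\langle N,G-NW\rangle_n\ge0$. Lemma 1 now follows from (8). ∎

**Lemma 2.** *(i) Let $W$ be the minimizer in (2) for an arbitrary $X$, and let $T$ denote the quantity (8). Then*
$$\mathcal D(W)\le T+\langle E,\Delta\rangle+\lambda(\|W^*\|_1-\|W\|_1).$$
*(ii) For all $W\in\mathcal W$ and $0<\gamma\le1$,*
$$\tfrac\lambda2\|\Delta\|_1+\lambda(\|W^*\|_1-\|W\|_1)\le\gamma\mathcal D(W)+2\mathcal E_\gamma/\gamma.$$

*Proof.* Optimality over the convex set $\mathcal W$ gives $\langle X^TX/n-W^{-1},\Delta\rangle\le\lambda(\|W^*\|_1-\|W\|_1)$. The left-hand side equals $\mathcal D-T-\langle E,\Delta\rangle$, which proves (i).

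For any $\mathcal J$, the left-hand side of (ii) is at most $\frac32\lambda(\|\Delta_{\mathcal J}\|_1+\|W^*_{\mathcal J^c}\|_1)$. By (3), $\|\Delta_{\mathcal J}\|_1\le(bR|\mathcal J|\mathcal D)^{1/2}$.

For a second bound, let $a_i>-1$ be the eigenvalues of $A=W^{*-1/2}\Delta W^{*-1/2}$ and put $e_i=a_i^2/(1+a_i)$. Then $\sum e_i=\mathcal D$ and $|a_i|\le\sqrt{e_i}+e_i$. The matrix $\Gamma=W^{*1/2}\operatorname{sign}(\Delta_{\mathcal J})W^{*1/2}$ has $\|\Gamma\|_F\le b|\mathcal J|^{1/2}$ and $\|\Gamma\|_2\le bd_{\mathcal J}$. Computing in an eigenbasis of $A$,
$$\|\Delta_{\mathcal J}\|_1=\langle\Gamma,A\rangle\le b(|\mathcal J|\mathcal D)^{1/2}+bd_{\mathcal J}\mathcal D.$$
In both cases of the definition of $B_{\mathcal J}$, therefore,
$$\tfrac32\lambda\|\Delta_{\mathcal J}\|_1\le\tfrac32\lambda(B_{\mathcal J}|\mathcal J|\mathcal D)^{1/2}+\tfrac\gamma2\mathcal D\le\gamma\mathcal D+\tfrac9{8\gamma}B_{\mathcal J}\lambda^2|\mathcal J|.$$
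Minimizing over $\mathcal J$ proves (ii). ∎

## Appendix B. A Uniform Deviation Bound

Constants in this appendix are absolute. We use Theorem 2.3 of Adamczak (2015). If a centered random vector $z$ satisfies the tail bound of Definition 3.1, then for every matrix $A$ and every $u>0$,
$$|z^TAz-\mathbb Ez^TAz|\le C\sigma^2(\|A\|_F\sqrt u+\|A\|_2u)$$
with probability at least $1-2e^{-u}$.

Let $Z$ be $\sigma$-concentrated. Apply this result to $Z-\mathbb EZ$, and apply Definition 3.1 to the linear cross term. For any fixed symmetric $\Gamma$, with probability at least $1-4e^{-u}$,
$$|\langle Z,Z\Gamma\rangle_n-\mathbb E\langle Z,Z\Gamma\rangle_n|\le C\sigma^2\big(\|\Gamma\|_F\sqrt{u/n}+\|\Gamma\|_2\,u/n\big).\tag{10}$$
If $X^*$ is $\sigma$-concentrated, taking $u=4\nu$ and a union bound over entries gives
$$\|E-\mathbb EE\|_{\max}\le C\sigma^2\sqrt{\nu/n}\tag{11}$$
with probability at least $1-e^{-2\nu}$. Definition 3.1 also implies $\mathbb E\|ZB\|_n^2\le3\sigma^2\|B\|_F^2$ for every fixed $B$.

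**Lemma 3.** *Let $\mathcal V\ni V^*$ be a set of $m\times m$ matrices with $0\preceq V\preceq I$ and $\|V\|_{\rm col}\le\omega$. Let $Z(V)$ be random $n\times m$ matrices, and write $Z^*=Z(V^*)$. Suppose that each $[Z^*,Z(V)]$ is $\sigma$-concentrated and that, for some $L\ge1$,*
$$\|Z(V)-Z(V')\|_n\le L\|Z(V')(V-V')\|_n\quad\text{for all }V,V'\in\mathcal V.\tag{12}$$
*Fix $\theta\in\{0,1\}$, and put $A=V-V^*$ and $\Psi_\theta(V)=\langle Z^*-Z(V),(Z^*+\theta Z(V))A\rangle_n$. With probability at least $1-Ce^{-2\nu}$, all $V\in\mathcal V$ satisfy*
$$|\Psi_\theta(V)-\mathbb E\Psi_\theta(V)|\le CL^2\sigma^2\big(\|A\|_F\sqrt{\delta\|A\|_1}+\delta\|A\|_1\big).$$

*Proof.* Let $\tau=\sqrt{\nu/n}\le1$. For integers $k\ge1$, put $\eta_k=\sqrt{\delta k\tau}\ge\sqrt{k\nu/n}$ and
$$\mathcal H_k=\{H:\ \|H\|_2\le1,\ \|H\|_{\rm col}\le2\omega,\ \|H\|_{\max}\le2\tau,\ \|H\|_1\le2k\tau\}.$$
Each $H\in\mathcal H_k$ has $\|H\|_F\le2\eta_k$.

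*Step 1: matrices with small entries.* We claim that any $\sigma$-concentrated $Z\in\mathbb R^{n\times m}$ satisfies
$$\sup_{H\in\mathcal H_k}\|ZH\|_n\le C\sigma\eta_k\tag{13}$$
with probability at least $1-2e^{-4k\nu}$.

Let $Z_0=Z-\mathbb EZ$ and $n_j=n+j\log(em/j)$. Let $\zeta$ be the maximum of $\|Z_0h\|_2/\sqrt{n_j}$ over $1\le j\le m$ and $j$-sparse unit vectors $h$. There are at most $(em/j)^j$ supports, and each needs a product of $1/4$-nets of size at most $9^{n+j}$. Hence $\mathbb P(\zeta>t\sigma)\le\sum_j2\exp\{-(t^2/4-4)n_j\}$, and so $\mathbb E\zeta\le C\sigma$.

Given $h\ne0$, take $j=\lceil\|h\|_1^2/\|h\|_2^2\rceil$. Split $h$ into blocks of size $j$ in decreasing order of magnitude, as in Candès et al. (2006). The $\ell_2$-norms of the blocks sum to at most $\|h\|_2+\|h\|_1/\sqrt j\le2\|h\|_2$. Thus $\|Z_0h\|_2^2\le4\zeta^2n_j\|h\|_2^2$.

We have $j\le2\|h\|_1^2/\|h\|_2^2$ and $j\log(em/j)\le2\min\{\sqrt{jm},j\nu\}$. If $\|h\|_2\le1$ and $\|h\|_1\le2\omega$, it follows that
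$$\|Z_0h\|_2^2\le C\zeta^2\big(n\|h\|_2^2+\min\{\sqrt m,\omega\nu\}\|h\|_1\big).$$
Sum this over the columns of $H$ and use $\|(\mathbb EZ)H\|_n\le\sigma\|H\|_F$. The supremum in (13) then has mean at most $C\sigma\eta_k$. It is convex and $n^{-1/2}$-Lipschitz in $Z$, so (13) follows.

*Step 2: discretization.* For $k\ge2$, consider the $V$ with $(k-1)\tau<\|A\|_1\le k\tau$. Group them by the integer matrix obtained on rounding $A/\tau$ toward zero. This matrix has $\ell_1$-norm at most $k$, so there are at most $(2m^2+1)^k\le e^{2k\nu}$ groups. Choose one deterministic representative $V'$ in each group. Then $H=V-V'\in\mathcal H_k$.

Write $A'=V'-V^*$ and $Z'=Z(V')$. The quantity $\Psi_\theta(V')$ is a quadratic form in $[Z^*,Z']$ whose matrix has $\|\Gamma\|_2\le2$ and $\|\Gamma\|_F\le2\|A'\|_F$. Apply (10) with $u=4k\nu$, apply Definition 3.1 to $\|Z^*A'\|_F$, and apply (13) to $Z^*$ and $Z'$. Outside an event of probability $\sum_kCe^{2k\nu-4k\nu}\le Ce^{-2\nu}$, the following hold for all $k$, all representatives and all $H\in\mathcal H_k$:
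$$|\Psi_\theta(V')-\mathbb E\Psi_\theta(V')|\le C\sigma^2\eta_k(\|A'\|_F+\eta_k),$$
$$p:=\|Z^*A'\|_n\le C\sigma(\|A'\|_F+\eta_k),\qquad v:=\|Z^*H\|_n+\|Z'H\|_n\le C\sigma\eta_k.$$

*Step 3: passing from $V'$ to $V$.* By (12), the two factors of $\Psi_\theta(V')$ have norms at most $Lp$ and $3Lp$. On passing to $V$, the first factor changes by at most $Lv$ in norm. The second changes by $(Z^*+\theta Z')H+\theta(Z(V)-Z')A$, whose norm is at most $2Lv$. Hence, for every realization,
$$|\Psi_\theta(V)-\Psi_\theta(V')|\le5L^2v(p+v).$$
This also controls the difference of the expectations, since $\mathbb Ev^2\le C\sigma^2\eta_k^2$ and $\mathbb Ep^2\le3\sigma^2\|A'\|_F^2$. As $\|A'\|_F\le\|A\|_F+2\eta_k$ and $\eta_k^2\le2\delta\|A\|_1$, the lemma holds when $\|A\|_1>\tau$.

If $0<\|A\|_1\le\tau$, then $\tau A/\|A\|_1\in\mathcal H_1$. By (13) with $k=1$,
$$|\Psi_\theta(V)|\le3L^2\|Z^*A\|_n^2\le CL^2\sigma^2\delta\|A\|_1.$$
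The expectation obeys the same bound because $\|A\|_F^2\le\tau\|A\|_1$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

Put $\epsilon=8\gamma=(\bar q-q)^2/9$, $P=W+(\epsilon/\phi)I$ and $Q(W)=\|X^*\Delta P^{-1/2}\|_n^2$. Since $P\succeq(1+\epsilon)W$,
$$\langle W^{*-1},\Delta P^{-1}\Delta\rangle\le(1-\epsilon/2)\mathcal D(W).\tag{14}$$
We first show that, in both cases,
$$Q(W)+\langle E,\Delta\rangle\le(1-\epsilon/4)\mathcal D(W)+\tfrac\lambda2\|\Delta\|_1\quad\text{for all }W\in\mathcal W.\tag{15}$$

In case (a), $S(W^*)\preceq(1+\epsilon/4)W^{*-1}$, so (15) follows from (14).

In case (b), set $V=\phi W$ and $Z(V)=X^*(V^*+\epsilon I)(V+\epsilon I)^{-1}$. The resolvent identity gives
$$Z(V')-Z(V)=Z(V')(V-V')(V+\epsilon I)^{-1}.$$
Hence (12) holds with $L=1/\epsilon$, and $\Psi_0(V)=\phi Q(W)$. The matrix $[X^*,Z(V)]$ is $X^*$ times a fixed matrix of norm at most $3/\epsilon$, so it is $(3\sigma/\epsilon)$-concentrated. Lemma 3 and $\phi\|\Delta\|_F^2\le b\mathcal D$ give
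$$Q-\mathbb EQ\le C\sigma^2\big(\sqrt{b\mathcal D\,\delta\|\Delta\|_1}+\delta\|\Delta\|_1\big)\le\tfrac\epsilon4\mathcal D+C\sigma^2(1+\sigma^2b)\delta\|\Delta\|_1.$$
Since $\mathbb EQ$ is the left-hand side of (14), this bound and (11) prove (15).

Now consider one step of (2), from an arbitrary $X$ to $W$ and then to $X^+$. Use the notation of Appendix A. Combining (15) with both parts of Lemma 2 yields
$$Q-T+\gamma\mathcal D\le2\mathcal E_\gamma/\gamma.$$
Because $\Delta=P-W^*-(\epsilon/\phi)I$, completing the square in (8) gives
$$Q-T=\|(G-NP)P^{-1/2}\|_n^2-\langle N,N(W^*+\epsilon I/\phi)\rangle_n.$$
Using $P\preceq(1+\epsilon)I/\phi$, we obtain
$$\frac{\phi^2}{1+\epsilon}\|G-NP\|_n^2+\gamma\phi\,\mathcal D(W)\le(\phi b+\epsilon)\|N\|_n^2+\frac{2\phi\mathcal E_\gamma}\gamma.\tag{16}$$

The right-hand side of (9) equals $(1+\epsilon)N+\phi(G-NP)$. Since $\Phi$ is $(1-\mu)$-Lipschitz, (16) implies
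$$\|X^*-X^+\|_n\le(1-\mu)\Big\{1+\epsilon+\sqrt{(1+\epsilon)(\phi b+\epsilon)}\Big\}\|N\|_n+2\sqrt{\phi\mathcal E_\gamma/\gamma}.$$
As $\phi b\le1$, the coefficient of $\|N\|_n$ is at most $q+\epsilon+\sqrt{3\epsilon}\le q+3\sqrt\epsilon=\bar q$. Iterating gives
$$\|X^{[t]}-X^*\|_n\le\bar q^{\,t}\|X^{[0]}-X^*\|_n+\frac{2\sqrt{\phi\mathcal E_\gamma/\gamma}}{1-\bar q}.$$
Substitution in (16) proves (5). For a fixed point, let $t\to\infty$ along the constant sequence.

For Corollary 1, take $R=1/\phi$ and let $\mathcal J$ be the support of $W^*$, noting that $\lambda b\asymp\delta$. The set in (6) allows $\omega=\sqrt{n/\nu}$, and so $\delta\le2\sqrt{\nu/n}$. ∎

## Appendix D. Proofs of Theorem 2 and Corollaries 2 and 3

Lemma 1 gives $r\|N\|_n\le\|G\|_n$, and it applies with any $W'\in\mathcal W$ in place of $W^*$. So $V=W/R$ and $Z(V)=X(W)$ satisfy (12) with $L=R/r$. Also $T(W)=R\Psi_1(V)$. By Lemma 3 and (3),
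$$T-\mathbb ET\le\tfrac\kappa2\mathcal D+C\sigma^2(1+\sigma^2b)\delta\|\Delta\|_1\quad\text{on }\mathcal W.$$
With (7) and (11), this gives $T+\langle E,\Delta\rangle\le(1-\kappa/2)\mathcal D+\frac\lambda2\|\Delta\|_1$. At a fixed point, Lemma 2 with $\gamma=\kappa/4$ yields $\kappa\mathcal D/4\le8\mathcal E_{\kappa/4}/\kappa$. This proves Theorem 2. ∎

In both corollaries the equation for $X(W)$ separates over rows. Write $x,y$ for corresponding rows of $X(W)$ and $Y$, viewed as column vectors, and put $v=Wx$ and $u=x-\phi v$. By uniqueness, $x$ is an odd function of $y$. Hence $x$ and $v$ have mean zero.

**Huber's loss.** With $\psi$ the Huber score, the equation for $x$ gives, entrywise,
$$\phi v=\psi(y-u),\qquad y-x=(y-u)-\psi(y-u).$$
Both right-hand sides are nondecreasing in $y-u$. For two data vectors $y,y'$ it follows that $(x-x')^TW(x-x')\le(x-x')^TW(y-y')$. Thus $x$ is $\sqrt{R/r}$-Lipschitz and $v$ is $R$-Lipschitz in $y$. Gaussian concentration shows that $[X^*,X(W)]$ is $\sigma$-concentrated with $\sigma=2s\sqrt{R/r}$.

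Let $p=\exp\{-h^2/(2sR\phi)^2\}$. Since $x_k\ne y_k$ forces $\phi|v_k|=h$, we have $\mathbb P(x_k\ne y_k)\le2p^2$. The fourth moments are bounded, so Cauchy–Schwarz gives $\|\mathbb EE\|_{\max}\le Cp$.

Let $\Omega$ be the support of $N$. Each cell lies in $\Omega$ with probability at most $4p^2$. Lemma 1 gives $r\|N\|_n\le\|G_\Omega\|_n$, and hence $T\le C\|G_\Omega\|_n^2$. Moreover $\mathbb EG_{ik}^4\le C\|\Delta_k\|_2^4$, where $\Delta_k$ is the $k$th column of $\Delta$. By Cauchy–Schwarz,
$$\mathbb ET\le Cp\|\Delta\|_F^2\le Cp\,\mathcal D.$$
For small $\phi$, this is (7) with $\kappa=1/2$. ∎

**Bernoulli deviance.** Let $x_0=\log\{1/(\phi r)\}$, which is large by assumption. We first locate $x$. The set $\mathcal W$ is invariant under conjugation by diagonal sign matrices, so we may take $y=(1,\dots,1)$. The equation for $x$ is $\phi v_k=4/(1+e^{u_k})$, that is,
$$x_k=\phi v_k+\log\{4/(\phi v_k)-1\}.$$
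On the box $\max_k|x_k-x_0|\le x_0/(2\chi)$ we have $rx_0/2\le v_k\le2Rx_0$. There the right-hand side is $x_0-\log x_0+O(\log 8\chi)$, so it maps the box into itself. By Brouwer's theorem and uniqueness, the solution lies in the box.

Consequently $u_k\ge0$ and $l''(u_k)\ge\phi v_k/2\ge\phi rx_0/4$. The same holds at $W^*$, and on the segment between the two values of $u_k$. By (9) and the mean value theorem in each cell, $\langle N,G-NW\rangle_n\ge(rx_0/4)\|N\|_n^2$. Hence $\|N\|_n\le4\|G\|_n/(rx_0)$. For $x_0\ge24\chi$,
$$\mathbb ET\le\frac{12}{rx_0}\mathbb E\|G\|_n^2=\frac{12}{rx_0}\langle W^{*-1},\Delta^2\rangle\le\frac{12\chi}{x_0}\mathcal D\le\frac{\mathcal D}2.$$

It remains to check concentration. Let $z=x(y)-x(y')$. If $y_k=y_k'$, then $z_k(Wz)_k\le0$, because $x_k$ is nondecreasing and $v_k$ is nonincreasing in $u_k$. In all cases $|z_k|\le3x_0$. Let $W^\circ$ have diagonal entries $w_{jj}$ and off-diagonal entries $-|w_{jk}|$. Then, entrywise,
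$$W^\circ|z|\le3Rx_0\,1\{y\ne y'\}.$$
By diagonal dominance, $(W^\circ)^{-1}$ is entrywise nonnegative and has spectral norm at most $1/r$.

Let $f$ be a convex 1-Lipschitz function of $[X^*,X(W)]$, regarded as a function of $Y$. The subgradient inequality now gives
$$f(Y)-f(Y')\le\sum_{i,k}c_{ik}(Y)1\{y_{ik}\ne y'_{ik}\},\qquad\sum_{i,k}c_{ik}(Y)^2\le\Lambda:=18\chi^2x_0^2.$$
For such a function, Corollary 3.5 of Paulin (2014) bounds the probability of a deviation $t$ from the median by $C\exp\{-c(1-\alpha)t^2/\Lambda\}$. The median can be replaced by the mean at the cost of a constant.

Finally, $x_0^2/4\le(W^{*-1})_{kk}\le\chi/b$. So Theorem 2 applies with $\sigma^2=C(\alpha,\chi)/b$ and $\omega=1$. ∎

## Appendix E. Proof of Theorem 3

Here $\Phi(U)=(1-\mu)U+\mu Y$, so $X(W)=aY(aI+W)^{-1}$ and $\mathbb EE=0$. For $W=\operatorname{diag}(w_j)\in\mathcal S_\phi$, the off-diagonal entries of $S(W)$ are at most $\lambda$ in absolute value. Thus $W$ is a fixed point as soon as
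$$\frac1{w_j}-\frac{a^2s_j^2}{(a+w_j)^2}=\lambda\quad\text{for all }j,\qquad s_j^2=(Y^TY/n)_{jj}.$$
At $s_j=s$, the left-hand side equals
$$\frac{(w_j-b)(bw_j-a^2)}{bw_j(a+w_j)^2}.$$
This changes sign at $w^\circ=a^2/b\ne b$, and $q>1$ is equivalent to $w^\circ<1/\phi$. Fix a small closed interval around $w^\circ$ inside $(0,1/\phi)\setminus\{b\}$. For small $\lambda$ and $|s_j^2-s^2|\le\lambda$, each equation has a root in this interval by the intermediate value theorem. The resulting fixed point has $\mathcal D\ge cm$. ∎

## Appendix F. Proof of Theorem 4

*The target.* For $W=wI$, each entry $x$ of $X(W)$ solves $\phi wx=\rho'(y-(1-\phi w)x)$. The solution is odd in $y$ and continuous in $w$, and $(1-\phi w)x$ lies between $0$ and $y$. Hence $x\to y$ as $\phi\to0$, and $w\mathbb Ex^2\to w$ by dominated convergence. For small $\phi$, the equation $w\mathbb Ex^2=1$ therefore has a root $b=b(\phi)$ with $b\to1$. For $W^*=bI$ this gives $\mathbb EE=0$.

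Since $\mu<1$, we can fix $w>1$ and $\eta>0$ with $\mu w-\log w=\mu-4\eta$. Put $\mu'=\mu+\eta/(2w)$. Take $\phi$ so small that $\phi w<1$, $1/2\le b\le2$, and
$$\frac{\mu'w}{1-\phi w}-\log w\le\mu-3\eta,\qquad\mu b-\log b\ge\mu-\eta.\tag{17}$$
Constants below may depend on $\rho$ and $\phi$.

The sublevel sets of $F$ are compact, so a global minimizer exists. It is a fixed point, because the surrogate majorizes $F$, touches it at the current point, and has a unique minimizer.

*A lower bound on $F$.* Use $\rho(t)\ge\mu t^2/2$, the identity (1), and $\|Y^TY/n-I\|_{\max}\le\lambda$. For all $(W,\mathbf C)$,
$$\tfrac2nF\ge\mu\langle Y^TY/n,W\rangle-\log\det W+\lambda\|W\|_1\ge\mu\operatorname{Tr}W-\log\det W.$$
The last expression is convex in $W$. Its tangent at $bI$ and (17) give
$$\tfrac2nF\ge m(\mu-\eta)-2\sqrt m\,\|\Delta\|_F.\tag{18}$$

*A competitor with $n$ hubs.* Split $Y=[Y_1,Y_2]$, where $Y_1$ has $n$ columns. Since $m\ge2n$, we can write $Y_2=HB^T$ with $H\in\mathbb R^{n\times n}$ and $B^TB=I_n$. Let $\alpha=\phi w$ and $\beta=\sqrt{\alpha/(1-\alpha)}$, and define
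$$W_0=\frac1\phi\begin{pmatrix}(1-\alpha)I_n&\sqrt{\alpha(1-\alpha)}\,B^T\\ \sqrt{\alpha(1-\alpha)}\,B&\alpha I_{m-n}\end{pmatrix},\qquad U=[-\beta H,\ Y_2].$$
Then $UW_0=0$. The eigenvalues of $W_0$ are $1/\phi$, $0$ and $w$, with multiplicities $n$, $n$ and $m-2n$. With $\epsilon=n/m$, take
$$W_1=(1-\epsilon)W_0+\epsilon wI\in\mathcal S_\phi,\qquad\mathbf C_1=U/\sqrt{1-\epsilon\alpha}.$$
Then $\mathbf C_1(I-\phi W_1)^{1/2}=U$, and the residual $Y-U=[Y_1+\beta H,\ 0]$ has at most $n^2$ nonzero entries.

We have $2\rho(t)\le\mu't^2+C$ and $\|B\|_1\le n\sqrt m$. Also $\|Y_1\|_F^2\le2n^2$ and $\|H\|_F^2=\|Y_2\|_F^2\le(1+\lambda)nm$. The four terms of $\frac2nF(W_1,\mathbf C_1)$ therefore satisfy
$$\begin{aligned}\frac2{n\phi}\sum_{i,k}\rho(y_{ik}-u_{ik})&\le\frac{\mu'w}{1-\phi w}\,m+C(\lambda m+\sqrt{nm}),\\ \langle\mathbf C_1,\mathbf C_1W_1\rangle_n&=\epsilon w\|\mathbf C_1\|_n^2\le Cn,\\ -\log\det W_1&\le-m\log w+n\log(m/n),\\ \lambda\|W_1\|_1&\le C\lambda(m+n\sqrt m).\end{aligned}$$
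By (17), their sum is at most
$$m\big\{\mu-3\eta+C\big(\sqrt{n/m}+\lambda+\lambda n/\sqrt m\big)\big\}\le m(\mu-2\eta)$$
when $c$ is small enough. Comparing with (18), every global minimizer has $\|\hat W-W^*\|_F\ge\eta\sqrt m/2$. By (3), $\mathcal D(\hat W)\ge\phi\eta^2m/8$. ∎
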